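# Ladders: A Quasi-Polynomial Characterization of ICE-Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

In ICE-learning, a learner searches for an inductive invariant using examples, counter-examples, and implications supplied by a teacher. The framework raises a basic question: which classes of invariants can be learned in few rounds? One obstacle is easy to see. If the class can cut a sequence of $t$ configurations at every position, a pattern called a *ladder*, then a loop that counts through these configurations forces $t$ rounds. We prove that, up to a quasi-polynomial, there is no other obstacle. Every class, finite or infinite, whose longest ladder has length $t$ can be ICE-learned in $t^{O(\log t)}$ rounds. We also construct classes that need $t^{\Omega(\log t/\log\log t)}$ rounds, so the exponent is optimal up to a $\log\log t$ factor. It follows that, for every class of invariants, black-box ICE-learning is quasi-polynomially competitive with Hoare-query algorithms and with two-module white-box verifiers. The main tool is an extremal theorem: a sequence of sets that empties slowly contains a long ladder, however freely elements re-enter it.

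## 1. Introduction

An automated proof of safety usually rests on an inductive invariant. Garg, Löding, Madhusudan, and Neider [9] proposed to find one through a dialogue between a teacher, who knows the program, and a learner, who knows only a class $\mathcal C$ of candidate invariants. When a hypothesis is not inductive, the teacher returns a transition $(x,y)$ that leaves it. She does not say whether $x$ should be removed or $y$ added, because she does not know.

Garg et al. identify the number of rounds as one of the basic questions about this model. They observe that consistent learners converge on finite classes, and they obtain polynomial bounds for monotonic classes such as conjunctions. For their non-monotonic classes they prove convergence without a polynomial bound.

Learning from labeled examples has a complete theory of this kind. The number of rounds is the depth of the largest binary tree that the class shatters, its *Littlestone dimension* $d$ [15]. This parameter does not settle the ICE question, since the number of ICE rounds can be as small as $d$ or exponential in $d$. We ask whether some other single pattern accounts for the hardness of learning invariants.

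### Ladders

A *ladder of length $s$* in $\mathcal C$ consists of configurations $p_1,\dots,p_s$ and concepts $c_0,\dots,c_s\in\mathcal C$ such that
$$p_i\in c_j\iff i\le j .$$
Let $t(\mathcal C)$ be the supremum of the lengths of its ladders. Let $\mathrm{ICE}(\mathcal C)$ be the worst-case number of hypotheses refuted when the best learner is used.

The contributions of this paper are the following.

- We prove that every class with $t=t(\mathcal C)\ge2$ satisfies
$$t\ \le\ \mathrm{ICE}(\mathcal C)\ \le\ t^{O(\log t)}$$
(Theorem 5.1). The bound does not depend on the number of concepts or configurations. Thus a family of classes is learnable in quasi-polynomially many rounds exactly when its ladders have quasi-polynomial length.
- We show that no polynomial bound is possible. Some classes need $t^{\Omega(\log t/\log\log t)}$ rounds, although their ladders have length at most $t$ and they can be learned from labeled examples in $\log^2t$ rounds (Theorem 6.1).
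- We compare ICE-learning with methods that have more access to the program. Suppose an invariant can always be found with $q$ Hoare queries, or by two white-box analyzers that each see one module and exchange $q$ bits. Then $q^{O(\log q)}$ rounds of ICE-learning suffice (Theorem 5.2).

Like Littlestone's theorem, these results count rounds and allow hypotheses outside $\mathcal C$. They do not bound the learner's running time.

### Related Work

Houdini [8] is the standard example of a learner with few rounds. Löding et al. [16] give general sufficient conditions for convergence. The closest earlier work is that of Feldman, Immerman, Sagiv, and Shoham [6]. They prove exponential lower bounds for particular classes of CNF invariants and show that implications can be exponentially less useful than labeled examples. They also separate ICE-learning from Hoare queries on a restricted family of programs. Feldman et al. [7] obtain upper bounds under additional assumptions on the program.

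Up to an additive constant, $t(\mathcal C)$ is the *threshold dimension*, a finite form of Shelah's order property [2, 13]. Hodges [13] bounded $d$ exponentially in $t$, and a recent paper [1] improves this to $O(t^6)$. Backtracking over both readings of each implication gives a learner with fewer than $2^{d+1}$ rounds. The best general bound that we can derive from earlier work is therefore $2^{O(t^6)}$.

Bounding queries by the fraction of candidates that each answer eliminates is a standard method [3]. Our learner also borrows weighted lists of subclasses from Hanneke, Livni, and Moran [11], and a variant of irreducibility from Ghazi et al. [10]. The new ingredient is the theorem of Section 4, which guarantees that a large enough fraction can always be eliminated.

Two earlier arguments construct ladders in related situations. Conant [4] builds them one rung at a time from translation-invariant families that contain sets of many different sizes. Hanneke and Shaeiri [12] join smaller patterns by making the off-diagonal blocks constant, as we do. Their theorem may return a matching or a co-matching in place of a ladder, and those patterns do not obstruct ICE-learning.

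## 2. Illustrative Examples

Take a ladder $p_1,\dots,p_s$ with concepts $c_0,\dots,c_s$. Let `next` map $p_i$ to $p_{i+1}$ for $i<s$ and fix every other configuration. For $1\le j<s$, consider this program.

```
x := p_1;
while (*) {
  assert (x != p_s);
  if (x != p_j) then x := next(x);
}
```

The concept $c_j$ proves it safe. However, every hypothesis that contains $p_1$ and excludes $p_s$ cuts some pair $(p_i,p_{i+1})$. By returning that pair, the teacher reveals only that $j\ne i$. The learner is reduced to trying the positions one at a time.

For instance, the constraints $x\le j$ with $n$-bit constants contain a ladder of length $2^n-1$. They need exponentially many ICE rounds, although binary search learns them from labeled examples. In contrast, an intersection-closed class of height $h$ has no ladder longer than $h$, because the sets $c_j\cap\dots\cap c_s$ increase strictly with $j$.

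**Why the converse is difficult:** The teacher does not need a ladder. Any sequence of configurations from an initial one to a bad one will do, provided each step is violated by few concepts. Along such a sequence a concept may be left and re-entered many times, and the sequence may be exponentially longer than the number of concepts. Section 4 extracts an exact ladder from any such sequence. Section 6 shows that the re-entries can destroy all ladders of polynomial length.

## 3. ICE-Learning and Round Complexity

Let $D$ be a domain of points and $\mathcal C\subseteq2^D$ a nonempty class of concepts. Following [9], a *target* is a triple $(P,N,R)$ with $P,N\subseteq D$ and $R\subseteq D\times D$. A set $H$ is *correct* if it contains $P$, avoids $N$, and is closed under $R$. The target is *realizable* if some concept in $\mathcal C$ is correct.

We add two virtual points $\top$ and $\bot$, and regard every concept and hypothesis as containing $\top$ but not $\bot$. An example $p$ is then the implication $(\top,p)$, and a counter-example is $(p,\bot)$. A set *violates* $(x,y)$ if it contains $x$ but not $y$.

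In each round the learner proposes a set $H\subseteq D$. If it is not correct, the teacher returns an implication of the target that $H$ violates. We define $\mathrm{ICE}(\mathcal C)$ as the least $r$ such that some deterministic learner is refuted at most $r$ times, for every realizable target and every teacher.

Any correct set proves safety, whether or not it lies in $\mathcal C$. Allowing such hypotheses is also necessary for our theorem. The singletons of an infinite domain have $t=1$, but a learner confined to singletons can be refuted arbitrarily often.

### 3.1 A lower bound

Consider a chain of implications $(\top,x_1),(x_1,x_2),\dots,(x_r,\bot)$. Every set violates at least one of them, so the teacher can always answer from the chain. Suppose that $\Omega\subseteq\mathcal C$ is finite and that each implication is violated by at most one member of $\Omega$. After $|\Omega|-1$ answers, some member of $\Omega$ still satisfies all of them. These answers therefore form a realizable target, for which the teacher has behaved honestly.

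On the chain through a ladder, $c_j$ violates only the implication leaving $p_j$, where $p_0=\top$. This gives the following lemma.

**Lemma 3.1.** *If each implication of a chain from $\top$ to $\bot$ is violated by at most one member of a finite set $\Omega\subseteq\mathcal C$, then $\mathrm{ICE}(\mathcal C)\ge|\Omega|-1$. In particular, $\mathrm{ICE}(\mathcal C)\ge t(\mathcal C)$.*

### 3.2 Known results

All logarithms are to base 2 unless written $\ln$. We write $\mathrm{Ldim}$ for the Littlestone dimension, with $\mathrm{Ldim}(\emptyset)=-1$. We use four facts.

- **(F1)** A family of subsets of an $n$-element set that shatters no set of size $k+1$ has at most $(n+1)^k$ members [18].
- **(F2)** If $V$ is a nonempty class of finite Littlestone dimension and $x$ is a point, then at least one of $\{c\in V:x\in c\}$ and $\{c\in V:x\notin c\}$ has smaller Littlestone dimension than $V$ [15].
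- **(F3)** If $1\le t(\mathcal C)<\infty$, then $\mathrm{Ldim}(\mathcal C)=O(t(\mathcal C)^6)$ [1].
- **(F4)** Two parties holding $A,B\subseteq\{0,\dots,s\}$ with $|A\cap B|\le1$ need $\Omega(s)$ bits of randomized communication to decide, with error at most $1/3$, whether $A\cap B=\emptyset$ [14, 17].

## 4. Slow Descents Contain Long Ladders

In this section we represent a configuration by the set of candidates that contain it. A chain of uninformative implications then becomes a sequence of sets that loses few elements at each step.

Let $\Omega$ be a finite nonempty set. A *$w$-descent* on $\Omega$ is a sequence of subsets, called *terms*,
$$X_0=\Omega,\ X_1,\ \dots,\ X_L=\emptyset\qquad\text{with}\qquad|X_{i-1}\setminus X_i|\le w\ \text{ for all } i .$$
Necessarily $w\ge1$. A step may add any number of elements.

An *$s$-ladder* of the descent consists of terms $Q_1,\dots,Q_s$ and elements $c_0,\dots,c_s$ with $c_j\in Q_i\iff i\le j$. The terms may occur in any order in the descent. The elements of a ladder are automatically distinct.

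A *window* is an interval $[i,j]$ of indices, and its *loss* is $X_i\setminus X_j$. For $i\le j\le k$, the loss of $[i,k]$ is contained in the union of the losses of $[i,j]$ and $[j,k]$.

The descent is *$(s,m)$-dense* if, for every window $I$ and every subset $E$ of its loss with $|E|\ge m$, there is an $s$-ladder with terms in $I$ and elements in $E$.

Every $w$-descent is $(1,2w)$-dense. Indeed, the first term of $I$ that does not contain $E$ misses at least one and at most $w$ elements of $E$. We will double $s$ repeatedly, paying a polynomial factor in $m$ each time.

### 4.1 Joining two ladders

Fix an $(s,m)$-dense $w$-descent with $m\ge w$, and put $g=5s^2$.

A *tiling in a window $I$* is a family of $s$-ladders with terms in $I$ and pairwise disjoint sets of elements. A set $E$ is *covered in $I$* if some tiling in $I$ uses only elements of $E$ and leaves fewer than $m$ of them unused. By removing ladders greedily, we see that every subset of the loss of a subwindow of $I$ is covered in $I$.

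**Lemma 4.1.** *Let $E$ be covered in a window $I$ and $F$ in a window $J$. Let $\alpha,\beta\ge m$, and suppose that*

1. *$|E|\ge g\alpha$, and every term in $J$ contains at most $\alpha$ elements of $E$;*
2. *$|F|\ge g\beta$, and every term in $I$ misses at most $\beta$ elements of $F$.*

*Then there is a $2s$-ladder with terms in $I\cup J$ and elements in $E\cup F$.*

*Proof.* The two tilings use more than $4s^2\alpha$ and $4s^2\beta$ elements, respectively. Choose independently and uniformly a ladder $(Q_i;c_j)$ from the first and a ladder $(Q'_i;c'_j)$ from the second.

A fixed term in $J$ contains, in expectation, fewer than $(s+1)/(4s^2)$ of the elements $c_j$. The expected number of pairs with $c_j\in Q'_i$ is therefore less than $s(s+1)/(4s^2)\le1/2$. In the same way, the expected number of pairs with $c'_j\notin Q_i$ is less than $1/2$.

Hence some choice has no pair of either kind. For that choice, the terms $Q_1,\dots,Q_s,Q'_1,\dots,Q'_s$ and the elements $c_0,\dots,c_s,c'_1,\dots,c'_s$ form a ladder. ∎

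The windows in this lemma may overlap or occur in either order. We say that the lemma *joins $E$ in $I$ to $F$ in $J$*.

### 4.2 Doubling the length

The next proof rests on the following observation. If no two ladders can be joined, then a small set of elements is active at both ends of the descent. Deleting it halves the number of windows with a substantial loss. This cannot be repeated more than $\log L$ times.

**Lemma 4.2.** *Let $X_0,\dots,X_L$ be an $(s,m)$-dense $w$-descent with $m\ge w$, and let $\ell=\lfloor\log L\rfloor+2$. Then it is $(2s,\ 2^{20}s^{10}\ell m)$-dense.*

*Proof.* Put
$$\Delta=12gm,\qquad\tau=2g\Delta,\qquad\rho=g\tau,\qquad u=8g^2\rho=192g^5m\le2^{20}s^{10}m .$$
Let $A$ be a subset of the loss of some window, with $|A|\ge\ell u$. Suppose that no $2s$-ladder has its terms in this window and its elements in $A$. Discard all terms outside the window and renumber the rest as $X_0,\dots,X_{L'}$, where $L'\le L$.

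For $B\subseteq A$, call a window *$B$-active* if its loss contains at least $gm$ elements of $B$. Let $M(B)$ be the largest number of $B$-active windows that pairwise share at most an endpoint. Then $M(B)\le L$, and $M(B)\ge1$ whenever $|B|\ge gm$.

**Claim.** *Every $B\subseteq A$ with $|B|\ge u$ has a subset $B'$ with $|B\setminus B'|\le u$ and $M(B')\le M(B)/2$.*

Applying the claim $\ell-1$ times to $A$ leaves a set $B$ with $|B|\ge u$ and $M(B)\le L/2^{\ell-1}<1$. This is a contradiction, so it suffices to prove the claim.

Intersect every term with $B$. The result is an $(s,m)$-dense $w$-descent on $B$ with no $2s$-ladder. In particular, the hypotheses of Lemma 4.1 can never be met.

For $w\le r\le|B|$, define two windows:

- $I_r=[0,i]$, where $i$ is the least index with $|B\setminus X_i|\ge r$. Put $E_r=B\setminus X_i$.
- $J_r=[j,L']$, where $j$ is the greatest index with $|X_j|\ge r$. Put $F_r=X_j$.

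The sets $E_r$ and $F_r$ have size at least $r$. They are the losses of $I_r$ and $J_r$, so they are covered in these windows. Since a step loses at most $w\le r$ elements, every term in $I_r$ misses fewer than $2r$ elements of $B$, and every term in $J_r$ contains fewer than $2r$. Write $I=I_\rho$ and $J=J_\rho$.

*Step 1: defining $B'$.* Let $U$ and $V$ be the sets of elements used by maximal tilings in $I$ and $J$, respectively. Put $r=2g\rho\le|B|$.

If $|U|\ge4g^2\rho$, we can join $U$ in $I$ to $F_r$ in $J_r$, with $\alpha=2r$ and $\beta=2\rho$. If $|V|\ge4g^2\rho$, we can join $E_r$ in $I_r$ to $V$ in $J$, with $\alpha=2\rho$ and $\beta=2r$. Hence $|U\cup V|\le u$.

Set $B'=B\setminus(U\cup V)$. By density and the maximality of the two tilings,
$$|B'\setminus X_i|<m\quad(i\in I),\qquad\qquad|B'\cap X_j|<m\quad(j\in J).\tag{1}$$

*Step 2: some elements are lost at both ends.* Suppose that $|X_j\setminus X_i|\le\tau$ for all $i\in I$ and $j\in J$. Then every term in $J$ contains at most $\tau$ elements of $E_\rho$, and every term in $I$ misses at most $\tau$ elements of $F_\rho$. Since $\rho=g\tau$, we can join these sets with $\alpha=\beta=\tau$.

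So there are $i\in I$ and $j\in J$ for which $T=X_j\setminus X_i$ has more than $\tau$ elements. The set $T$ lies in the losses of both $[0,i]$ and $[j,L']$. Every subset of $T$ is therefore covered in both $I$ and $J$.

*Step 3: two $B'$-active windows force a large loss.* Let $[k_1,k_2]$ and $[k_3,k_4]$ be $B'$-active, with $k_2\le k_3$. We show that some subwindow of $[k_1,k_4]$ loses more than $\Delta$ elements.

Suppose not. One of $T\cap X_{k_2}$ and $T\setminus X_{k_2}$ has at least $\tau/2=g\Delta$ elements.

- Suppose it is $F=T\cap X_{k_2}$. Every term in $[k_3,k_4]$ misses at most $\Delta$ elements of $F$. Let $E=B'\cap(X_{k_3}\setminus X_{k_4})$. By (1), we can join $E$ in $[k_3,k_4]$ to $F$ in $J$, with $\alpha=m$ and $\beta=\Delta$.
- Suppose it is $E=T\setminus X_{k_2}$. Every term in $[k_1,k_2]$ contains at most $\Delta$ elements of $E$. Let $F=B'\cap(X_{k_1}\setminus X_{k_2})$. By (1), we can join $E$ in $I$ to $F$ in $[k_1,k_2]$, with $\alpha=\Delta$ and $\beta=m$.

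Both cases are impossible.

*Step 4: counting.* Take a window that loses more than $\Delta=12gm$ elements. Scan it from the left, and cut whenever the loss since the previous cut reaches $gm$ elements. Each completed piece is $B$-active and loses fewer than $gm+w\le2gm$ elements. The remainder loses fewer than $gm$. There are therefore at least six completed pieces.

Apply this to the whole window $[0,L']$. Separately, using Step 3, apply it to consecutive pairs in a largest family of $B'$-active windows. We obtain
$$M(B)\ \ge\ 6\max\{1,\lfloor M(B')/2\rfloor\}\ \ge\ 2M(B').$$
This proves the claim and the lemma. ∎

### 4.3 The extremal theorem

Consider a $w$-descent on $\Omega$ with no ladder longer than $t\ge1$. By cutting out cycles, we may assume that its terms are distinct. They shatter no set of $t+2$ elements, since such a set would give a $(t+1)$-ladder. By (F1),
$$\ell\le(t+1)\log(|\Omega|+1)+2\le4t\log(|\Omega|+1).$$

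Starting from $(1,2w)$-density, apply Lemma 4.2 exactly $h=\lfloor\log t\rfloor+1$ times. Each application has $s\le t$, so the descent is $\bigl(2^h,\,2w(2^{20}t^{10}\ell)^h\bigr)$-dense. But $2^h>t$, and $\Omega$ is the loss of the whole descent. We have proved the following.

**Theorem 4.3.** *If a $w$-descent on $\Omega$ has no ladder longer than $t\ge1$, then*
$$|\Omega|\ <\ 2w\,\bigl(2^{22}\,t^{11}\log(|\Omega|+1)\bigr)^{\lfloor\log t\rfloor+1}.$$

## 5. A Learner for Arbitrary Classes

The learner's strategy is to satisfy in advance every implication that would teach it little. Theorem 4.3 says that these implications cannot lead from $\top$ to $\bot$, so one hypothesis satisfies all of them.

For a finite class, the learner could measure an implication by the number of surviving concepts that violate it. To handle infinite classes as well, we use weighted subclasses.

Assume $1\le t=t(\mathcal C)<\infty$, and let $d=\mathrm{Ldim}(\mathcal C)$, which is finite by (F3). Put
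$$K=t+3,\qquad\lambda=2\bigl(2^{22}\,t^{11}\log(K^d+1)\bigr)^{\lfloor\log t\rfloor+1}.$$
For nonempty $V\subseteq\mathcal C$, define
$$h_V=\{x\in D:\mathrm{Ldim}(\{c\in V:x\in c\})=\mathrm{Ldim}(V)\}.$$
Let $V[x]$ be the class of concepts in $V$ that disagree with $h_V$ at $x$. By (F2), $\mathrm{Ldim}(V[x])<\mathrm{Ldim}(V)$. For the virtual points, $V[x]$ is empty.

Call $V$ *regular* if, on every set of at most $t+1$ points, $h_V$ agrees with some concept in $V$. An irregular $V$ is thus the union of at most $t+1$ classes of the form $V[x]$.

The learner keeps a finite list of nonempty subclasses, initially just $\mathcal C$. An entry $V$ has *weight* $K^{\mathrm{Ldim}(V)}$, and $W$ denotes the total weight. Empty classes are always discarded. A round has four steps.

1. While some entry $V$ is irregular, replace it by at most $t+1$ classes $V[x]$ whose union is $V$. Each replacement decreases the integer $W$, so this terminates.
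2. Form a directed graph on $D\cup\{\top,\bot\}$. It has an arc $x\to y$ if the entries $V$ for which $h_V$ violates $(x,y)$ have total weight at most $W/\lambda$.
3. Propose the set $H$ of points of $D$ that are reachable from $\top$.
4. If the teacher returns $(x,y)$, replace every entry $V$ for which $h_V$ violates $(x,y)$ by $V[x]$ and $V[y]$.

### Convergence

Every correct concept stays in some entry. This is clear for step 1. In step 4, a concept that satisfies $(x,y)$ must disagree with $h_V$ at $x$ or at $y$. For a realizable target, we therefore always have $W\ge1$. No step increases the weight, so $W\le K^d$.

We next show that $\bot$ is not reachable from $\top$. Let $\Omega$ contain $K^{\mathrm{Ldim}(V)}$ tokens for each entry $V$, so that $|\Omega|=W$. For a point $x$, let $X(x)$ be the set of tokens whose entry satisfies $x\in h_V$. Along a path from $\top$ to $\bot$, the sets $X(x)$ would form a $(W/\lambda)$-descent.

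This descent has no $(t+1)$-ladder. The terms of such a ladder would differ from $\Omega$ and $\emptyset$, and so would come from $t+1$ points of $D$. By regularity, each relevant $h_V$ could be replaced by a concept that agrees with it on these points. That would give a ladder of length $t+1$ in $\mathcal C$.

Theorem 4.3 now gives $W<(W/\lambda)\lambda$, which is impossible. So there is no such path.

Consequently, whenever the teacher returns $(x,y)$, the point $x$ is reachable and $y$ is not. There is no arc $x\to y$, so step 4 replaces entries of total weight greater than $W/\lambda$. Their replacements weigh at most $2/K\le1/2$ times as much. After $r$ refutations,
$$1\le W\le K^d\Bigl(1-\frac1{2\lambda}\Bigr)^r,$$
and hence
$$\mathrm{ICE}(\mathcal C)\le2\lambda d\ln K .\tag{2}$$
Substituting $d=O(t^6)$ and recalling Lemma 3.1, we obtain the main result.

**Theorem 5.1.** *$\mathrm{ICE}(\mathcal C)$ is finite if and only if $t(\mathcal C)$ is finite. There is an absolute constant $\kappa$ such that every class with $2\le t=t(\mathcal C)<\infty$ satisfies*
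$$t\ \le\ \mathrm{ICE}(\mathcal C)\ \le\ t^{\kappa\log t}.$$

For a finite class, $d\le\log|\mathcal C|$. In that case (2) gives $(t+\log|\mathcal C|)^{O(\log t)}$ rounds without using (F3).

### Comparison with stronger verifiers

Ladders are also hard for verifiers that see much more than an ICE-learner does. We consider two models. In both, the task is to output a correct set for every realizable target.

Fix a ladder of length $s\ge3$. Let $e_0,\dots,e_s$ be the implications of the chain $\top,p_1,\dots,p_s,\bot$, so that $c_j$ violates only $e_j$.

**Hoare queries.** In this model [6], which covers IC3-style algorithms, a deterministic verifier knows $P$ and $N$. For any sets $S$ and $S'$, it may ask whether $R$ has a pair leading from $S$ to the complement of $S'$, and it receives such a pair if there is one.

Take $P=\{p_1\}$ and $N=\{p_s\}$, and answer as if $R=\{e_1,\dots,e_{s-1}\}$. After at most $s-3$ queries, two of these implications have not been returned. An output that respects $P$ and $N$ violates some $e_i\in R$. Delete from $R$ an unreturned $e_j$ with $j\ne i$. All answers remain valid and $c_j$ is correct, but the output is not. So at least $s-2$ queries are needed.

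**Modular white-box verification.** Here the target is the componentwise union of two targets, each known in full to one analyzer. The analyzers have unlimited computing power, may use randomness, and exchange at most $q$ bits. The first must then output a correct set with probability at least $2/3$.

Given $A$ and $B$ as in (F4), give the first analyzer $\{e_j:j\notin A\}$ and the second $\{e_j:j\notin B\}$. Run the protocol for at most $q$ bits. The first analyzer then announces an index $j$ such that its output violates $e_j$, and the two check whether $j\in A\cap B$.

If $A\cap B=\{j\}$, the target is realized by $c_j$, and every correct set violates exactly $e_j$. The check then succeeds with probability at least $2/3$. If $A\cap B=\emptyset$, it never succeeds. Thus $q+O(\log s)=\Omega(s)$.

In both models $t(\mathcal C)=O(q+1)$, and (2) with (F3) yields the following.

**Theorem 5.2.** *Let $q\ge2$. Suppose that, for every target realizable in $\mathcal C$, a correct set can be found with $q$ Hoare queries, or by two white-box analyzers exchanging $q$ bits. Then $\mathrm{ICE}(\mathcal C)\le q^{O(\log q)}$.*

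The exponential advantage of Hoare queries in [6] is obtained on a restricted family of programs. Theorem 5.2 shows that some such restriction is necessary, for every class of invariants.

## 6. A Superpolynomial Lower Bound

One might expect the quasi-polynomial in Theorem 5.1 to be an artifact of repeated doubling. We show that it is not.

**Theorem 6.1.** *There is a constant $\gamma>0$ such that, for all sufficiently large $t$, some class $\mathcal C$ over a domain of at most $2^t$ points satisfies*
$$t(\mathcal C)\le t,\qquad\log|\mathcal C|\le\log^2t,\qquad\mathrm{ICE}(\mathcal C)\ge t^{\gamma\log t/\log\log t}.$$

We construct a $1$-descent $G_n$ on $2^n$ elements that has only short ladders. It empties one half of the elements and then the other. To prevent ladders from the two halves from joining, we keep a small, changing set of errors in the idle half. Errors must themselves be introduced one element at a time, and we do this recursively.

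### 6.1 The construction

Fix an integer $a\ge4$. Let $L_n$ be the number of terms of $G_n$, and $f_n$ the length of its longest ladder. For $1\le n\le a$, let $G_n$ remove the elements one at a time, so that $L_n=2^n+1$ and $f_n\le2^n$.

For $n>a$, split $\Omega$ into halves $A$ and $B$. Let $Y_1,\dots,Y_L$ be a copy of $G_{n-1}$ on $A$, where $L=L_{n-1}$, and put
$$k=2^a(\lceil\log L\rceil+n).$$
Set $S_0=\emptyset$. We choose $S_1,\dots,S_L\subseteq B$, each of size $2^{n-a}$, so that every $k$-element set $E\subseteq B$ has two properties:

- **(N1)** $E$ is disjoint from $S_i$ for fewer than $k$ indices $i\ge1$;
- **(N2)** $E$ is contained in $S_{i-1}\cup S_i$ for fewer than $2n$ indices $i\ge1$.

To see that this is possible, choose the sets independently and uniformly. Their density in $B$ is $\delta=2^{1-a}$.

A fixed $E$ avoids $S_i$ with probability at most $(1-\delta)^k$. Hence (N1) fails with probability at most $L^k2^{nk}2^{-\delta k^2}\le2^{-k}$.

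A fixed $E$ lies in $S_{i-1}\cup S_i$ with probability at most $(2\delta)^k\le4^{-k}$, as we see by summing over the ways to divide $E$ between the two sets. Among any $2n$ indices, $n$ have the same parity, and the corresponding events are independent. Since $L\le2^k$, property (N2) fails with probability at most $L^n2^{(n-1)k}4^{-kn}\le2^{-k}$. So suitable sets exist.

The *front* of $G_n$ consists of phases $1,\dots,L$. Phase $i$ lists the sets
$$Y_i\ \cup\ \Bigl(B\setminus\bigl(S_{i-1}\cup(S_i\setminus Z)\bigr)\Bigr),$$
where $Z$ runs through a copy of $G_{n-a}$ on $S_i$.

Phase $i$ starts at $Y_i\cup(B\setminus S_{i-1})$ and ends at $Y_i\cup(B\setminus(S_{i-1}\cup S_i))$. Every step within or between phases therefore loses at most one element. The front starts at $\Omega$ and ends at a subset of $B$.

Let $\pi$ be an involution of $\Omega$ that exchanges $A$ and $B$. The *back* of $G_n$ lists the sets $\Omega\setminus\pi(X)$, for $X$ in the front, in reverse order. It starts at a superset of $B$, ends at $\emptyset$, and loses at most one element per step.

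The front followed by the back is the $1$-descent $G_n$. Its number of terms is
$$L_n=2L_{n-1}L_{n-a}.\tag{3}$$

### 6.2 Bounding the ladders

**Lemma 6.2.** *For $n>a$, we have $f_n\le f_{n-1}+4nf_{n-a}+4k+8n$.*

*Proof.* Consider a ladder $Q_1,\dots,Q_s;\ c_0,\dots,c_s$, and fix one occurrence in $G_n$ of each of its terms. Put $b=2k+2n(f_{n-a}+2)$. We first bound the number of front terms.

*Case 1: fewer than $2k$ of the elements lie in $B$.* Let $i_1<\dots<i_r$ be the indices $i$ for which $Q_i$ is a front term and $c_i\in A$. The traces of $Q_{i_2},\dots,Q_{i_r}$ on $A$, with the elements $c_{i_1},\dots,c_{i_r}$, form a ladder in $G_{n-1}$. So $r\le f_{n-1}+1$, and there are at most $f_{n-1}+2k$ front terms.

*Case 2: at least $2k$ of the elements lie in $B$.* Suppose that $Q_{i_1},\dots,Q_{i_r}$ belong to the same phase $p$, with $i_1<\dots<i_r$. Terms of phase $p$ differ only on $S_p\setminus S_{p-1}$, where they agree with the corresponding sets $Z$. For $j<r$ we have $c_{i_j}\in Q_{i_j}\setminus Q_{i_r}$, and so
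$$c_{i_j}\in S_p\setminus S_{p-1}\subseteq B\qquad(j<r).\tag{4}$$
The terms $Q_{i_2},\dots,Q_{i_{r-1}}$ and the elements $c_{i_1},\dots,c_{i_{r-1}}$ thus give a ladder in $G_{n-a}$. Each phase therefore contributes at most $f_{n-a}+2$ terms.

Let $c_v$ be the $k$-th element of $B$ in the list $c_0,c_1,\dots,c_s$.

A front term $Q_i$ with $i>v$ misses the first $k$ listed elements of $B$. If its phase is $p$, these elements lie in $S_{p-1}\cup S_p$. By (N2), such terms come from fewer than $2n$ phases, so there are at most $2n(f_{n-a}+2)$ of them.

A front term $Q_i$ with $i\le v$ contains the next $k$ listed elements of $B$. If its phase is $p$, these elements avoid $S_{p-1}$. By (N1), such terms come from at most $k$ phases, counting phase 1. By (4), all but at most one term from each phase have $c_i\in B$, and this holds for only $k$ indices $i\le v$. So there are at most $2k$ such terms.

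In Case 2 there are therefore at most $b$ front terms.

Now apply $X\mapsto\Omega\setminus\pi(X)$ to the terms and $\pi$ to the elements, and reverse both lists. The result is again a ladder, with front and back exchanged and with $A$ and $B$ exchanged. So the same two bounds hold for the back terms, with $A$ in place of $B$.

If each half contains fewer than $2k$ of the elements, then $s<4k\le2b$. Otherwise Case 2 applies to the front or to the back, and
$$s\le b+\max\{b,\ f_{n-1}+2k\}\le f_{n-1}+2b .$$
This is the stated bound. ∎

*Proof of Theorem 6.1.* Let $n$ be large, and put $a=\lceil\sqrt{n\log n}\,\rceil$ and $r=\lceil n/a\rceil$. Then $4\le a\le n-2$. Divide the indices $1,\dots,n$ into $r$ consecutive blocks of length $a$, the last possibly shorter.

Put $\ell_m=\log(2L_m)$. By (3), $\ell_m=\ell_{m-1}+\ell_{m-a}$ for $m>a$. On the first block, $\ell_m\le a+2\le n$. Each further block multiplies the maximum by at most $a+1\le n$. Hence $\ell_m\le n^r$ for all $m\le n$.

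It follows that, at every stage up to $n$, the additive term $4k+8m$ of Lemma 6.2 is at most $\Gamma=2^{a+4}n^r$. On the first block, $f_m\le\Gamma$. Each further block multiplies the largest of $\Gamma$ and the values $f_m$ seen so far by at most $1+a(4n+1)\le6n^2$. Therefore
$$\max\{f_n,\ \log L_n\}\ \le\ 2^{a+4}(6n^3)^r\ =\ 2^{O(\sqrt{n\log n})}.\tag{5}$$

Let the domain be the set of positions of $G_n$. For each $\omega\in\Omega$, let $\mathcal C$ contain the set of positions whose term contains $\omega$. Every element is lost at some step, and no step loses two, so these $2^n$ concepts are distinct. The ladders of $\mathcal C$ are those of $G_n$, so $t(\mathcal C)=f_n$.

On the chain from $\top$ through all positions to $\bot$, each implication is violated by at most one concept. Lemma 3.1 gives $\mathrm{ICE}(\mathcal C)\ge2^n-1$.

Finally, take $n=\lfloor2\gamma\log^2t/\log\log t\rfloor$. If $\gamma$ is small enough and $t$ is large, the right side of (5) is at most $t$, and all the assertions follow. ∎

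## 7. Conclusions

Up to a quasi-polynomial, the difficulty of ICE-learning a class is the length of the longest counting loop that the class can cut at every position. Neither more intricate transition relations nor more ingenious teachers add more than this. The largest round complexity among classes with ladders of length at most $t$ lies between
$$t^{\Omega(\log t/\log\log t)}\qquad\text{and}\qquad t^{O(\log t)}.$$

Three questions remain. First, we have not closed the $\log\log t$ gap between these exponents, and we expect the lower bound to be the truth. Second, our learner computes reachability in a graph on all configurations, and it would be useful to know when succinct hypotheses and a constraint solver can do as well. Third, Horn implications [5] replace chains by branching derivations, and we do not know which pattern takes the place of the ladder there.
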